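# FAILURE OF THE TURNPIKE PROPERTY AND APPROXIMATELY PRESCRIBED OPTIMAL OSCILLATIONS FOR QUASILINEAR HEAT EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quadratic tracking of a time-independent desired state for the equation $y_t-\operatorname{div}(\kappa(y)\nabla y)=u$, with control and observation on the whole domain. The conductivity $\kappa$ is $C^1$ and bounded below by a positive constant. The domain belongs to a class that contains all convex polytopes and balls of dimension at least two. We show that the turnpike property holds for all desired states if and only if $\kappa$ is constant. For any other conductivity and any Tikhonov parameter, there is an open set of desired states for which a periodic control is cheaper than every steady state. For $\kappa(y)=cy^2+d$ with $c,d>0$, the optimal long-time behaviour can be prescribed approximately. Given any continuous periodic temperature history, there is a time-independent desired state for which all optimal states follow this history. The statement holds up to a phase on time windows of prescribed length, outside a set of arbitrarily small measure in space, and with an arbitrarily small mean error.

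**AMS MSC 2020:** 49N20, 49K20, 35K59, 49J45

**Keywords:** optimization with PDEs, turnpike property, quasilinear heat equation, periodic control, Runge approximation

## 1. Introduction

On a bounded domain $\Omega\subset\mathbb R^n$, $n\ge2$, and for a long time horizon $T$ we consider optimal control problems of the form

$$\min\ J_T(y,u)=\int_0^T\ell(y,u)\,\mathrm dt,\qquad \ell(y,u)=\frac12\|y-y_d\|_{L_2(\Omega)}^2+\frac\alpha2\|u\|_{L_2(\Omega)}^2, \tag{1}$$

subject to

$$y_t-\operatorname{div}(\kappa(y)\nabla y)=u\ \text{ in }(0,T)\times\Omega,\qquad y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0. \tag{2}$$

Here $\alpha>0$, and the desired state $y_d\in L_2(\Omega)$ does not depend on time.

Schaller, Schiela and Stöcklein [17, Section 7.1] solved this problem with a composite step method, for $\kappa(y)=cy^2+d$ on a rectangle. Their computed solution quickly approaches a steady state, which they identify as an instance of the turnpike property. This property is a basis for model predictive control and for adapted discretizations on long horizons, cf. [10]. It is therefore important to know whether (1)–(2) has it for every desired state.

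For linear parabolic equations the turnpike property was established by Porretta and Zuazua [14]. Local results for nonlinear equations can be found in [10, 15, 20], and global results for the viscous Burgers equation in [19]. For surveys we refer to [8, 21]. In [10], a boundary controlled quasilinear heat equation is presented as an example that the theory does not cover.

The result closest to our setting is due to Pighin [13, Theorem 0.4]. For monotone semilinear heat equations with control on the whole domain, and for bounded desired states of any size, the optimal mean cost converges to the optimal steady cost. His proof expands $\|u\|^2$ by means of the state equation and uses that the mixed term is a time derivative. For (2) this argument is not available. Nonlinear tracking problems can also have several minimizers [6, 12], but this alone does not make steady operation suboptimal.

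We prove two results. Both require a Lipschitz domain with connected exterior and a flat or spherical piece of boundary, a uniformly positive $C^1$ conductivity, and a mildly regular initial state. The precise conditions are given in Section 2.

First, *the turnpike property holds for all desired states if and only if the heat conduction is linear* (Theorem 4.3). If $\kappa$ is not constant, then for every $\alpha>0$ there is an open set of desired states for which periodic operation is strictly cheaper than steady operation. This happens although the equation is monotone and the control acts everywhere.

Second, for the conductivity $cy^2+d$ of [17], *every periodic temperature history is approximately optimal for some time-independent desired state, and all optimal states follow it* (Theorem 6.2). Its shape, amplitude and period are arbitrary, while $\Omega$, $c$, $d$ and $\alpha$ are fixed. The approximation holds in the time average, up to a phase on windows of prescribed length, and outside a set of small measure in $\Omega$.

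Both results rest on one construction. A steady control that is harmonic away from the boundary can produce an almost arbitrary temperature distribution. By mixing temperatures on a fine scale, we make all translates of the inverse Kirchhoff transformation appear in the tracking term. The desired state then acts like a nonlinear potential in the cost functional, which we can design.

The tools are classical. The density argument for translates follows the proof of the universal approximation theorem in [11]. The local test for periodic improvement is the frequency criterion of periodic control [4, 7], and Section 6 uses correctors from periodic homogenization [3]. Identifying the limits of a narrow class of functionals is in the spirit of [5].

Our desired states may be taken smooth, but they are built from rapidly oscillating functions and we give no bound on their size. Thus we make no claim about the particular desired state used in [17]. We also do not claim that optimal states are exactly periodic.

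## 2. Definition of the turnpike property

In this section, we fix the setting and derive two basic estimates. The following assumption is made throughout.

**Assumption 2.1.** The set $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain, and $\mathbb R^n\setminus\overline\Omega$ is connected. Some nonempty, relatively open subset $\Gamma$ of $\partial\Omega$ lies in a hyperplane or in a sphere. Moreover, $\alpha>0$, $\kappa\in C^1(\mathbb R)$ and $\kappa\ge d>0$.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L_2(\Omega)$, and $\|\cdot\|_N$ for the norm of $L_2(N)$. Time averages are denoted by $\langle f\rangle_T=T^{-1}\int_0^Tf\,\mathrm dt$. The Kirchhoff transformation and related functions are

$$\beta(y)=\int_0^y\kappa(s)\,\mathrm ds,\qquad \phi=\beta^{-1},\qquad \rho=\phi',\qquad \phi_\xi(z)=\phi(\xi+z)-\phi(\xi).$$

Note that $\rho\in C^1(\mathbb R)$ and $0<\rho\le1/d$.

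Let $\mathcal D=\{w\in H_0^1(\Omega):\Delta w\in L_2(\Omega)\}$, with norm $\|\Delta w\|$. Initial states are always assumed to satisfy $\beta(y_0)\in\mathcal D$, which includes all $y_0\in C_c^\infty(\Omega)$. We distinguish three kinds of pairs.

- A pair $(y,u)$ is *admissible* if $u\in L_2((0,T)\times\Omega)$, $w=\beta(y)\in L_2(0,T;H_0^1(\Omega))$, $y_t-\Delta w=u$ weakly, and $y(0)=y_0$.
- A periodic Lipschitz function $w:\mathbb R\to\mathcal D$ generates the *periodic pair* $y=\phi(w)$, $u=\rho(w)w_t-\Delta w$. Its *mean cost* is the average of $\ell(y,u)$ over one period.
- A periodic pair with $w$ constant in time is a *steady pair*. The infimum of $\ell$ over all steady pairs is denoted by $\ell_s$.

**Definition 2.2.** A family $(y_T,u_T)$ of admissible pairs is *asymptotically optimal* if $J_T(y_T,u_T)\le\inf J_T+o(T)$ as $T\to\infty$. It *has a turnpike* if there is $y_s\in L_2(\Omega)$ such that

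$$T^{-1}\big|\{t\in(0,T):\|y_T(t)-y_s\|>\gamma\}\big|\to0\qquad\text{for every }\gamma>0 .$$

Asymptotically optimal families always exist, and every family of global minimizers is one. The exponential, integral and measure turnpike properties all imply the condition in Definition 2.2.

Given a steady pair $(\bar y,\bar u)$, we set $\bar w=\beta(\bar y)$ and describe an admissible pair by

$$\zeta=\beta(y)-\bar w,\qquad v=u-\bar u,\qquad\text{so that}\qquad y-\bar y=\phi_{\bar w}(\zeta),\qquad y_t-\Delta\zeta=v. \tag{3}$$

**Lemma 2.3.** *There are constants $C=C(\Omega,d)$ and $C_0$, the latter independent of $T$ and $u$, such that*

$$\|y(T)-\bar y\|^2+\int_0^T\|\nabla\zeta\|^2\,\mathrm dt\le C\int_0^T\|v\|^2\,\mathrm dt+C_0. \tag{4}$$

*If some periodic pair has mean cost $\ell_p$, then every asymptotically optimal family satisfies*

$$\limsup_{T\to\infty}\,\langle\ell(y_T,u_T)\rangle_T\le\ell_p,\qquad \|y_T(T)\|=O(\sqrt T). \tag{5}$$

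*Proof.* Let $B(t)=\int_\Omega\int_{\bar y}^{y(t)}(\beta(s)-\bar w)\,\mathrm ds\,\mathrm dx$. Then $B(t)\ge\frac d2\|y(t)-\bar y\|^2$ and $B(0)<\infty$. Testing (3) with $\zeta$ and using the chain rule, cf. [1, Lemma 1.5], we obtain

$$B(T)+\int_0^T\|\nabla\zeta\|^2\,\mathrm dt\le B(0)+\int_0^T(v,\zeta)\,\mathrm dt.$$

The inequalities of Poincaré and Young yield (4).

For (5), we interpolate linearly from $\beta(y_0)$ to the function generating the periodic pair during one unit of time, and follow the periodic pair afterwards. Since $\rho$ is bounded, this gives an admissible pair with cost $T\ell_p+O(1)$. This proves the first claim. In particular $\int_0^T\|u_T\|^2\,\mathrm dt=O(T)$, and (4) gives the second. □

## 3. Construction of desired states

In this section, we show that the choice of $y_d$ adds a nonlinear potential to the running cost, up to a small error.

3.1. **Reference states.** We start with an exact expansion of the cost around a steady pair.

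**Lemma 3.1.** *Let $(\bar y,\bar u)$ be a steady pair with $\bar u\in\mathcal D$ and $\kappa(\bar y)\in L_\infty(\Omega)$. For $\lambda\in L_2(\Omega)$ let*

$$y_d=\bar y-\alpha\kappa(\bar y)\Delta\bar u-\alpha\lambda. \tag{6}$$

*Then every admissible pair satisfies, for almost all $t$,*

$$\frac{\ell(y,u)-\ell(\bar y,\bar u)}\alpha=\frac{\mathrm d}{\mathrm dt}(\bar u,y)+\frac12\|v\|^2+\frac1{2\alpha}\|\phi_{\bar w}(\zeta)\|^2+(\lambda,\phi_{\bar w}(\zeta))+\mathcal R(\zeta), \tag{7}$$

*where $\mathcal R(\zeta)=\big(\Delta\bar u,\ \kappa(\bar y)\phi_{\bar w}(\zeta)-\zeta\big)$.*

*Proof.* We expand the squares in $\ell$. The linear terms are $(\bar y-y_d,y-\bar y)+\alpha(\bar u,v)$. We insert (6) into the first one. For the second one, (3) gives $(\bar u,v)=\frac{\mathrm d}{\mathrm dt}(\bar u,y)-(\Delta\bar u,\zeta)$. □

We call measurable functions $b,b'$ on $\Omega$ *$\gamma$-close* if $|\{|b-b'|>\gamma\}|\le\gamma$. The next lemma shows that $\mathcal R$ can be made small while $\bar w$ is almost arbitrary.

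Its proof uses the Runge–Walsh theorem [2, Section 2.6]: if $K\subset\mathbb R^n$ is compact with connected complement, then every function that is harmonic near $K$ is a uniform limit on $K$ of harmonic polynomials.

**Lemma 3.2.** *Let $b\in L_\infty(\Omega)$ and $\gamma>0$. There is a steady pair with $\bar u\in C_c^\infty(\Omega)$ and $\bar w\in L_\infty(\Omega)$ such that $\bar w$ is $\gamma$-close to $b$ and*

$$|\mathcal R(\zeta)|\le\gamma\|\nabla\zeta\|^2\qquad\forall\zeta\in H_0^1(\Omega).$$

*Proof.* Choose a polynomial $q$ that vanishes on $\Gamma$ and is either affine and nonconstant, or of the form $|x-x_0|^2-R^2$. We approximate $b/q$ in measure by step functions. This gives finitely many disjoint closed cubes $Q_i\subset\Omega$ and numbers $c_i$ such that the set of points that lie in no cube, or lie in $Q_i$ and violate $|qc_i-b|\le\gamma/4$, has measure at most $\gamma/2$.

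The compact set $K=\bigcup_iQ_i\cup(\partial\Omega\setminus\Gamma)$ has connected complement. Indeed, $\Omega\setminus\bigcup_iQ_i$ is connected because $n\ge2$, and it is joined to the exterior through $\Gamma$. Hence there is a harmonic polynomial $H$ with

$$|qH-qc_i|\le\gamma/4\ \text{ on }Q_i,\qquad |qH|\le\gamma/4\ \text{ on }\partial\Omega.$$

By the form of $q$, the polynomial $u^\circ=-\Delta(qH)=-2\nabla q\cdot\nabla H-H\Delta q$ is harmonic. Let $w^\circ\in\mathcal D$ solve $-\Delta w^\circ=u^\circ$. The maximum principle gives $|w^\circ-qH|\le\gamma/4$. Thus $|w^\circ-b|\le3\gamma/4$ outside a set of measure at most $\gamma/2$.

It remains to cut off $u^\circ$. Let $r\in C^\infty(\Omega)$ be a regularized distance [18, Chapter VI], so that $r$ is comparable to $\operatorname{dist}(\cdot,\partial\Omega)$, $|\nabla r|\le C$ and $|D^2r|\le C/r$. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, with $\vartheta=1$ on $(-\infty,1]$ and $\vartheta=0$ on $[2,\infty)$. Then

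$$u_j=\vartheta(-j^{-1}\log r)\,u^\circ\in C_c^\infty(\Omega),\qquad |\Delta u_j|\le\frac C{jr^2},$$

with $C$ independent of $j$.

The solutions $w_j\in\mathcal D$ of $-\Delta w_j=u_j$ converge to $w^\circ$ in $H_0^1(\Omega)$. They are uniformly bounded by the maximum principle. Using Taylor's formula for $|z|\le1$ and the Lipschitz continuity of $\phi$ for $|z|\ge1$, we therefore get

$$|\kappa(\phi(w_j))\phi_{w_j}(z)-z|\le Cz^2,$$

again uniformly in $j$. For $\bar u=u_j$, Hardy's inequality $\|\zeta/r\|\le C\|\nabla\zeta\|$ on Lipschitz domains [9, Section 1.4.4] now yields $|\mathcal R(\zeta)|\le Cj^{-1}\|\nabla\zeta\|^2$. Every sufficiently large $j$ is suitable. □

3.2. **Realizable potentials.** Let $\mathcal C$ be the Banach space of continuous functions $g:\mathbb R\to\mathbb R$ with $g(z)=o(z^2)$ at infinity, normed by $\sup_z|g(z)|/(1+z^2)$. Let $\mathcal V\subset\mathcal C$ be the closed linear span of the constants and the functions $\phi_\xi$, $\xi\in\mathbb R$.

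**Lemma 3.3.** *If $\kappa$ is not constant, then $\cos(\omega\,\cdot)\in\mathcal V$ for some $\omega\neq0$. If $\kappa(y)=cy^2+d$ with $c,d>0$, then $\mathcal V=\mathcal C$.*

*Proof.* A functional on $\mathcal C$ that annihilates $\mathcal V$ is a real measure $\mu$ with $\int(1+z^2)\,\mathrm d|\mu|<\infty$ and $\int\phi(\xi+z)\,\mathrm d\mu(z)=0$ for all $\xi$. Differentiation gives $\int\rho(\xi+z)\,\mathrm d\mu(z)=0$.

If $f\in L_1(\mathbb R)$, $\rho\in L_\infty(\mathbb R)$ and $f*\rho=0$, then $\hat f$ vanishes on $\operatorname{supp}\hat\rho$ [16, Theorem 9.3]. We apply this to the convolution of the reflected measure with a Gaussian and obtain

$$\int e^{i\omega z}\,\mathrm d\mu(z)=0\qquad\forall\omega\in\operatorname{supp}\hat\rho.$$

If $\kappa$ is not constant, then $\rho$ is bounded and not constant. Hence $\operatorname{supp}\hat\rho$ contains some $\omega\ne0$, and the Hahn–Banach theorem gives the first claim.

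For $\kappa(y)=cy^2+d$ we have $\rho\in L_2(\mathbb R)$. The substitution $w=\beta(s)$ leads to Airy's integral,

$$\hat\rho(\omega)=\int_{\mathbb R}e^{-i\omega(sd+cs^3/3)}\,\mathrm ds=\frac{2\pi}{(c|\omega|)^{1/3}}\operatorname{Ai}\Big(\frac{d\,|\omega|^{2/3}}{c^{1/3}}\Big)>0\qquad(\omega\ne0).$$

Thus $\operatorname{supp}\hat\rho=\mathbb R$, and $\mu=0$. □

We call $V:\Omega\times\mathbb R\to\mathbb R$ *realizable* if for every $\gamma>0$ there are finitely many $b_i\in L_\infty(\Omega)$ and $g_i\in\mathcal V$ with

$$\Big|V(x,z)-\sum_ib_i(x)g_i(z)\Big|\le\gamma(1+z^2).$$

For such a potential and an *offset* $a\in L_\infty(\Omega)$ we define the effective running cost

$$\mathcal L(\zeta,v)=\frac12\|v\|^2+\frac1{2\alpha}\|\phi_a(\zeta)\|^2+\int_\Omega V(x,\zeta)\,\mathrm dx. \tag{8}$$

**Proposition 3.4.** *Let $a\in L_\infty(\Omega)$, let $V$ be realizable and let $\delta>0$. There are a steady pair $(\bar y,\bar u)$ with $\bar u\in C_c^\infty(\Omega)$ and a nonempty open set $\mathcal O\subset L_2(\Omega)$ with the following properties. The function $\bar w$ is $\delta$-close to $a$, and*

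$$\|\phi_{\bar w}(\zeta)-\phi_a(\zeta)\|\le\delta(1+\|\nabla\zeta\|)\qquad\forall\zeta\in H_0^1(\Omega). \tag{9}$$

*For each $y_d\in\mathcal O$ there is $\ell_0\in\mathbb R$ such that all admissible pairs, for all initial states and horizons, satisfy*

$$\Big|\frac{\ell(y,u)}\alpha-\ell_0-\frac{\mathrm d}{\mathrm dt}(\bar u,y)-\mathcal L(\zeta,v)\Big|\le\delta(1+\|\nabla\zeta\|^2)\qquad\text{for almost all }t. \tag{10}$$

*Proof.* We call a term *small* if its modulus is at most $\frac\delta6(1+\|\nabla\zeta\|^2)$ for all $\zeta\in H_0^1(\Omega)$. We will show that (10) follows from (7) by collecting six small terms.

By the definition of $\mathcal V$, there are $\xi_1,\dots,\xi_I\in\mathbb R$ and $b_0,\dots,b_I\in L_\infty(\Omega)$ such that

$$e_1=\int_\Omega(V(x,\zeta)-b_0)\,\mathrm dx-\sum_{i=1}^I(b_i,\phi_{\xi_i}(\zeta))$$

is small.

Next, note that $|\phi_\xi(z)-\phi_{\xi'}(z)|\le\frac2d\min\{|\xi-\xi'|,|z|\}$. Fix $p>2$ with $H_0^1(\Omega)\hookrightarrow L_p(\Omega)$. For $\gamma$-close functions $b,b'$ and $\gamma\le1$, Hölder's inequality gives

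$$\|\phi_b(\zeta)-\phi_{b'}(\zeta)\|\le C\gamma^{1/2-1/p}(1+\|\nabla\zeta\|). \tag{11}$$

Also $\|\phi_b(\zeta)\|\le C\|\nabla\zeta\|$ for every $b$. Hence we can fix $\gamma\le\delta$ such that, for every $\bar w$ that is $\gamma$-close to $a$, (9) holds and

$$e_2=\frac1{2\alpha}\big(\|\phi_a(\zeta)\|^2-\|\phi_{\bar w}(\zeta)\|^2\big)$$

is small.

Choose $\sigma>0$ with $I\sigma\le1$ and $I\sigma|\Omega|<\gamma/2$. For $j\in\mathbb N$ let $E_i$ be the set of $x\in\Omega$ for which the fractional part of $jx_1$ lies in $[(i-1)\sigma,i\sigma)$. We define

$$\lambda_0=\sigma^{-1}\sum_{i=1}^Ib_i1_{E_i},\qquad b=\xi_i\ \text{ on }E_i,\qquad b=a\ \text{ elsewhere}.$$

As $j\to\infty$, the functions $b_i(1-\sigma^{-1}1_{E_i})$ tend to zero weakly in $L_2(\Omega)$, and thus strongly in $H^{-1}(\Omega)$. Moreover $\phi_{\xi_i}(\zeta)\in H_0^1(\Omega)$ with $\|\nabla\phi_{\xi_i}(\zeta)\|\le\|\nabla\zeta\|/d$. We can therefore fix $j$ such that $b$ is $\gamma/2$-close to $a$ and

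$$e_3=\sum_{i=1}^I(b_i,\phi_{\xi_i}(\zeta))-(\lambda_0,\phi_b(\zeta))$$

is small.

Now we apply Lemma 3.2 to $b$ with a tolerance below $\gamma/2$, so that $\bar w$ is $\gamma$-close to $a$. By (11), the tolerance can be chosen such that

$$e_4=(\lambda_0,\phi_b(\zeta)-\phi_{\bar w}(\zeta))\qquad\text{and}\qquad e_5=-\mathcal R(\zeta)$$

are small. Finally, $e_6=(\lambda_0-\lambda,\phi_{\bar w}(\zeta))$ is small for all $\lambda$ in an open $L_2$-ball around $\lambda_0$.

Let $\mathcal O$ be the image of this ball under (6), and let $\ell_0=\alpha^{-1}\ell(\bar y,\bar u)-\int_\Omega b_0\,\mathrm dx$. By (7), the left-hand side of (10) equals $|e_1+\dots+e_6|$. □

For a $\tau$-periodic Lipschitz function $\zeta^p:\mathbb R\to\mathcal D$ we define the effective mean cost

$$\mathcal A(\zeta^p)=\big\langle\mathcal L\big(\zeta^p,\ \rho(a+\zeta^p)\zeta^p_t-\Delta\zeta^p\big)\big\rangle_\tau.$$

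**Corollary 3.5.** *Fix $a$, $V$, $\zeta^p$ and $\eta>0$. If $\delta$ in Proposition 3.4 is sufficiently small, then for all $y_d\in\mathcal O$ the periodic pair generated by $\bar w+\zeta^p$ has mean cost at most $\alpha(\ell_0+\mathcal A(\zeta^p)+\eta)$.*

*Proof.* This pair has $v=\rho(\bar w+\zeta^p)\zeta_t^p-\Delta\zeta^p$. As $\delta\to0$, we have $\bar w\to a$ in measure. Since $\rho$ is bounded and continuous, $v$ converges to $\rho(a+\zeta^p)\zeta^p_t-\Delta\zeta^p$ in $L_2((0,\tau)\times\Omega)$. We average (10) over one period, which removes the time derivative. □

## 4. Influence of the conductivity on the turnpike property

In this section, we treat general conductivities. If $\kappa$ is not constant, Lemma 3.3 provides $\omega\ne0$ such that $k(x)G(z)$ is realizable for every $k\in L_\infty(\Omega)$, where

$$G(z)=\frac{1-\cos\omega z}{\omega^2}=\frac{z^2}2-R(z).$$

The function $R$ is even and convex, and $0\le R(z)\le z^2/2$. We use $G$ to build a steady problem whose global minimum has two flat directions. A slow rotation in these directions will then lower the cost.

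4.1. **A one-dimensional inequality.** Let $k_0=48$ and $k_{\pm2}=-240/13$. On $X=\{f\in H_0^2(-3,3):f(\pm1)=0\}$ we consider the quadratic form

$$\mathcal Q(f)=\int_{-3}^3(f'')^2\,\mathrm dx+\sum_{i\in\{0,\pm2\}}k_if(i)^2.$$

**Lemma 4.1.** *The form $\mathcal Q$ vanishes on the span of two functions $f_1,f_2\in X$ with $f_1(0)=f_2'(0)=1$ and $f_1'(0)=f_2(0)=0$. Moreover,*

$$\frac12\int_{-3}^3(f'')^2\,\mathrm dx+\sum_{i\in\{0,\pm2\}}k_iG(f(i))\ge0\qquad\forall f\in X. \tag{12}$$

*Proof.* Consider a function on an interval of length one, with increment $g$ and end slopes $s,s'$. It satisfies

$$\int(f'')^2\ge12g^2-12g(s+s')+4(s^2+ss'+s'^2),$$

with equality for the cubic Hermite interpolant. We write

$$z_0=f(0),\quad s_0=f'(0),\quad z_\pm=f(\pm2),\quad s_\pm=\pm f'(\pm1),\quad t_\pm=\pm f'(\pm2).$$

Summing over the six unit intervals and completing squares, we obtain

$$\mathcal Q(f)\ge\frac12(12z_0+s_++s_-)^2+\frac12(4s_0+s_+-s_-)^2+\sum_\pm\Big[\frac12(4t_\pm+s_\pm)^2+\frac{13}2\Big(s_\pm-\frac{12}{13}z_\pm\Big)^2\Big],$$

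with equality if $f$ is cubic on each interval. For any $(z_0,s_0)$, exactly one choice of the remaining six numbers makes all squares vanish. This proves the first claim.

Let $e=z_0+(z_++z_-)/13$. Then $12e=(12z_0+s_++s_-)-\sum_\pm(s_\pm-\frac{12}{13}z_\pm)$. The Cauchy–Schwarz inequality gives $144e^2\le\frac{30}{13}\mathcal Q(f)$, and hence $\frac12\mathcal Q(f)\ge31e^2$. By the convexity and evenness of $R$,

$$R(z_0)\le\frac{R(z_+)+R(z_-)}{13}+\frac{11}{13}R\Big(\frac{13e}{11}\Big)\le\frac{R(z_+)+R(z_-)}{13}+\frac{13}{22}e^2.$$

The left-hand side of (12) therefore equals

$$\frac12\mathcal Q(f)-48R(z_0)+\frac{240}{13}\sum_\pm R(z_\pm)\ \ge\ \Big(31-\frac{312}{11}\Big)e^2+\frac{192}{13}\sum_\pm R(z_\pm)\ \ge\ 0.\qquad\square$$

4.2. **Periodic versus steady operation.** We now transfer this structure to $n$ dimensions and write $x=(x_1,x')$.

**Lemma 4.2.** *Let $\kappa$ be nonconstant. There are a box $D\subset\mathbb R^n$ and $\alpha_0>0$, depending only on $\kappa$ and $n$, with the following property. If $\overline D\subset\Omega$ and $\alpha\ge\alpha_0$, then there are an offset $a$, a bounded realizable potential $V$ and a periodic Lipschitz function $\zeta^p:\mathbb R\to\mathcal D$ such that*

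$$\mathcal A(\zeta^p)<\inf_{\zeta\in\mathcal D}\mathcal L(\zeta,-\Delta\zeta). \tag{13}$$

*Proof.* Choose $a_\pm\in\mathbb R$ with $\rho(a_+)>\rho(a_-)$, and let $a=a_\pm$ for $\pm x_1>0$. Set

$$F(t,x_1)=f_1(x_1)\cos\nu t+f_2(x_1)\sin\nu t,$$

extended by zero for $|x_1|>3$. The function $f_1f_2''-f_2f_1''=(f_1f_2'-f_2f_1')'$ has integral $1$ over $(-3,0)$ and integral $-1$ over $(0,3)$. Since $\mathcal Q(F(t))=0$, averaging over the period $\tau=2\pi/\nu$ gives

$$\Big\langle\int(\rho(a)F_t-F'')^2\,\mathrm dx_1+\sum_ik_iF(t,i)^2\Big\rangle_\tau=-\nu\big(\rho(a_+)-\rho(a_-)\big)+\frac{\nu^2}2\int\rho(a)^2(f_1^2+f_2^2)\,\mathrm dx_1. \tag{14}$$

We fix $\nu>0$ so small that this number is negative.

By dilation, there are functions $\chi\in C_c^\infty(\mathbb R^{n-1})$ with $\|\chi\|_{L_2}=1$ and $\|\Delta\chi\|_{L_2}$ arbitrarily small. Hence we can fix $\chi$ and $\alpha_0$ such that $\Psi=\chi(x')F(t,x_1)$ satisfies

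$$\Big\langle\int_{\mathbb R^n}\Big[(\rho(a)\Psi_t-\Delta\Psi)^2+\frac{\rho(a)^2\Psi^2}{\alpha_0}\Big]\mathrm dx+\sum_ik_iF(t,i)^2\Big\rangle_\tau<0. \tag{15}$$

Let $D=(-3,3)\times(-L,L)^{n-1}$, where $\operatorname{supp}\chi\subset(-L,L)^{n-1}$. We introduce the sections $\Sigma_i=D\cap\{x_1=i\}$, the layers $D_{ij}=D\cap\{|x_1-i|<1/(2j)\}$ and the potentials

$$V_j(x,z)=\Big(j1_{\Omega\setminus D}+j^2\sum_{i=\pm1}1_{D_{ij}}+j\sum_{i\in\{0,\pm2\}}k_i1_{D_{ij}}\Big)G(z).$$

Let $\mathcal L_j$ and $\mathcal A_j$ be the corresponding functionals. We estimate the two sides of (13) as $j\to\infty$.

First, let $\zeta^p=\eta\Psi$. This function vanishes outside $D$ and is $O(1/j)$ on the layers with $i=\pm1$. These layers thus contribute $O(1/j)$ to $\mathcal A_j(\zeta^p)$, while the other layer integrals converge to integrals over $\Sigma_i$. As $\eta\to0$, the number $2\eta^{-2}\lim_j\mathcal A_j(\eta\Psi)$ converges to the left-hand side of (15), with $\alpha$ in place of $\alpha_0$. We fix $\eta$ such that $\lim_j\mathcal A_j(\zeta^p)<0$.

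It remains to show that $\liminf_j\inf_{\mathcal D}\mathcal L_j(\zeta,-\Delta\zeta)\ge0$. Let $\zeta_j\in\mathcal D$ satisfy $\mathcal L_j(\zeta_j,-\Delta\zeta_j)\le0$. Since $G$ is bounded, the negative contributions of $V_j$ are bounded uniformly in $j$. Hence $\|\Delta\zeta_j\|$ and all positive contributions are bounded. Along a subsequence, $\zeta_j\rightharpoonup\zeta$ in $\mathcal D\subset H^2_{\rm loc}(\Omega)$. We have

$$\Big|j\int_{D_{ij}}G(\zeta_j)-\int_{\Sigma_i}G(\zeta_j)\Big|\le C\int_{D_{ij}}|\partial_1\zeta_j|\to0,$$

and the trace operators from $H^1_0(\Omega)$ to $L_2(\Sigma_i)$ are compact. Thus $j\int_{D_{ij}}G(\zeta_j)\to\int_{\Sigma_i}G(\zeta)$. It follows that $G(\zeta)=0$ almost everywhere on $\Sigma_{\pm1}$ and on $\Omega\setminus D$. On these sets, $\zeta$ takes values in $(2\pi/\omega)\mathbb Z$.

An $H^1$-function with values in a discrete set is constant on a connected open set. Applied to the zero extension of $\zeta$ on $\mathbb R^n\setminus\overline D$, this shows that $\zeta\in H^2(\mathbb R^n)$ with support in $\overline D$. The traces of $\zeta$ on the hyperplanes $x_1=\pm1$ belong to $H^1(\mathbb R^{n-1})$, so they vanish by the same argument. Hence $\zeta(\cdot,x')\in X$ for almost all $x'$.

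By the Fourier transform, $\|\Delta\zeta\|\ge\|\partial_1^2\zeta\|$. Weak lower semicontinuity and (12) now give

$$\liminf_j\mathcal L_j(\zeta_j,-\Delta\zeta_j)\ge\frac12\|\partial_1^2\zeta\|^2+\sum_{i\in\{0,\pm2\}}k_i\int_{\Sigma_i}G(\zeta)\ge0.$$

Thus (13) holds with $V=V_j$ for large $j$. □

4.3. **Characterization of the turnpike property.** We can now prove the first main result.

**Theorem 4.3.** *Let Assumption 2.1 hold.*

(1) *If $\kappa$ is constant, then for all $y_d\in L_2(\Omega)$ and all $y_0$ with $\beta(y_0)\in\mathcal D$, every asymptotically optimal family has a turnpike.*

(2) *If $\kappa$ is not constant, there is a nonempty open set $\mathcal O\subset L_2(\Omega)$ such that for each $y_d\in\mathcal O$ some periodic pair has mean cost $\ell_p<\ell_s$. For such $y_d$ and all $y_0$ with $\beta(y_0)\in\mathcal D$, no asymptotically optimal family has a turnpike. Moreover, there is $\gamma>0$ such that each of these families, for large $T$, has distance at least $\gamma$ in $L_2(\Omega)^2$ from the set of all steady pairs on a set of times of measure at least $\gamma T$.*

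*Proof.* Part (1) is essentially known [14], and we include the short argument. For constant $\kappa$ the steady problem has a minimizer $(\bar y,\bar u)$. Its optimality condition says that $\bar u\in\mathcal D$ and that (6) holds with $\lambda=0$. Also $\mathcal R=0$. Averaging (7) and using (5) with $\ell_p=\ell_s$, we obtain $\langle\|y_T-\bar y\|^2\rangle_T\to0$.

For part (2), the substitution $x=x_0+r\tilde x$, $t=r^2\tilde t$, $\tilde u=r^2u$ leaves the form of (2) unchanged. Up to a positive factor in the cost, it replaces $\Omega$ by $(\Omega-x_0)/r$ and $\alpha$ by $\alpha r^{-4}$. Taking $x_0\in\Omega$ and $r$ small, we may assume that Lemma 4.2 applies.

We use Proposition 3.4 with the resulting $a$ and $V$. Since $V$ is bounded, there are positive constants with $1+\|\nabla\zeta\|^2\le C_1\mathcal L(\zeta,-\Delta\zeta)+C_2$ on $\mathcal D$. For $C_1\delta<1$, inequality (10) applied to steady pairs gives

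$$\frac{\ell_s}\alpha-\ell_0\ge(1-C_1\delta)\inf_{\mathcal D}\mathcal L(\zeta,-\Delta\zeta)-C_2\delta.$$

By (13) and Corollary 3.5, a sufficiently small $\delta$ yields $\ell_p<\ell_s$ for all $y_d\in\mathcal O$.

Suppose that an asymptotically optimal family has a turnpike $y_s$. We rescale time to $s=t/T\in(0,1)$. Then $y_T\to y_s$ in measure on $(0,1)\times\Omega$. By (4) and (5), $u_T$ is bounded in $L_2$, and $\beta(y_T)$ is bounded in $L_2(0,1;H^1_0(\Omega))$. Along a subsequence we thus have

$$y_T\rightharpoonup y_s,\qquad\beta(y_T)\rightharpoonup\beta(y_s),\qquad u_T\rightharpoonup u_s.$$

Passing to the limit in $T^{-1}\partial_sy_T-\Delta\beta(y_T)=u_T$ shows that $(y_s,u_s)$ is a steady pair. Weak lower semicontinuity and (5) give $\ell(y_s,u_s)\le\ell_p<\ell_s$, a contradiction.

Finally, fix $\ell'\in(\ell_p,\ell_s)$. By (5) and Markov's inequality, $\ell(y_T,u_T)\le\ell'$ on a fraction of at least $1-\ell_p/\ell'-o(1)$ of $(0,T)$. The quantity $\sqrt{2\ell(y,u)}$ is the distance from $(y,u)$ to $(y_d,0)$ in the norm $(\|y\|^2+\alpha\|u\|^2)^{1/2}$. At those times, the distance in this norm to any steady pair is therefore at least $\sqrt{2\ell_s}-\sqrt{2\ell'}$. □

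**Remark 4.4.** Since $\mathcal O$ is open, it contains functions from $C_c^\infty(\Omega)$. In particular, the failure occurs within the class $y_d\in H_0^1(\Omega)$ used in [17]. For $y_d\in\mathcal O$, no storage function makes the problem dissipative with supply rate $\ell-\ell_s$, as integration along the periodic pair shows.

## 5. Selection of finitely many profiles

In this section, we prepare the second main result. We construct a potential that confines approximate solutions of the linear heat equation to a given finite list of profiles. At the same time, it refunds the control cost of each profile. Although the potential acts pointwise, it forces the same profile to be used on a whole connected set.

**Lemma 5.1.** *Let $N$ be a nonempty connected open set with $\overline N\subset\Omega$. Let $\zeta_1,\dots,\zeta_K$ be smooth near $\overline N$, and assume that at each $x\in N$ the vectors $(\zeta_k(x),\nabla\zeta_k(x))$ are pairwise different. For every $\eta>0$ there are $\delta_0>0$ and a bounded Lipschitz function $W:\overline N\times\mathbb R\to\mathbb R$ with*

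$$\frac12\|\Delta\zeta_k\|_N^2+\int_NW(x,\zeta_k)\,\mathrm dx=0,\qquad k=1,\dots,K, \tag{16}$$

*and with the following property. Let $\zeta\in L_2(0,1;H_0^1(\Omega))$, $v\in L_2((0,1)\times N)$ and $e\in L_1((0,1)\times N)$. Set $E=1+\int_0^1\|\nabla\zeta\|^2\,\mathrm ds$, and assume that*

$$\partial_s(\zeta+e)-\Delta\zeta=v\ \text{ in the sense of distributions on }(0,1)\times N,\qquad\|e\|_{L_1}\le\delta_0E.$$

*Then there is an index $k$ such that*

$$\int_0^1\Big(\frac14\|v+\Delta\zeta_k\|_N^2+\|\zeta-\zeta_k\|_N\Big)\mathrm ds\le\int_0^1\Big(\frac12\|v\|_N^2+\int_NW(x,\zeta)\,\mathrm dx\Big)\mathrm ds+\eta E. \tag{17}$$

*Proof.* For $k\ne l$, the set $\{\zeta_k=\zeta_l\}\cap N$ is empty or a hypersurface. Hence there is a closed ball $B\subset N$ on which the profiles have disjoint ranges. Choose $b\in C_c^\infty(\operatorname{int}B)$ with integral one, and $p\in C_c^\infty(\mathbb R)$ with $p=-\frac12\|\Delta\zeta_k\|_N^2$ on $\zeta_k(B)$ for each $k$. We set

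$$\Lambda(x,z)=\min\{1,\min_k|z-\zeta_k(x)|\},\qquad W_j(x,z)=b(x)p(z)+j\Lambda(x,z).$$

Every $W_j$ satisfies (16).

Suppose that for each $j$ the assertion fails with $W=W_j$ and $\delta_0=1/j$, and let $(\zeta^j,v^j,e^j)$ be a counterexample. We use the failure of (17) for $k=1$, the bound $\frac14\|v+\Delta\zeta_1\|_N^2\le\frac13\|v\|_N^2+\|\Delta\zeta_1\|_N^2$, and the inequalities of Poincaré and Young. It follows that

$$\int_0^1\big(\|v^j\|_N^2+\|\nabla\zeta^j\|^2\big)\mathrm ds+j\int_0^1\!\!\int_N\Lambda(x,\zeta^j)\,\mathrm dx\,\mathrm ds\le C.$$

Thus $e^j\to0$ in $L_1$, and along a subsequence $\zeta^j\rightharpoonup\zeta$ and $v^j\rightharpoonup v$.

We first show that $\zeta^j$ converges strongly. For $\psi\in C_c^\infty(N)$, the functions $s\mapsto\int_N(\zeta^j+e^j)\psi\,\mathrm dx$ are bounded in $W^{1,1}(0,1)$ by the equation. Hence $(\zeta^j,\psi)\to(\zeta,\psi)$ in $L_1(0,1)$. The restriction $H_0^1(\Omega)\to L_2(N)$ is compact. For each $\gamma>0$ there are therefore finitely many $\psi_i\in C_c^\infty(N)$ with

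$$\|f\|_N\le\gamma\|\nabla f\|+\sum_i|(f,\psi_i)|\qquad\forall f\in H^1_0(\Omega).$$

We conclude that $\zeta^j\to\zeta$ in $L_1(0,1;L_2(N))$.

Next we identify the limit. It satisfies $\Lambda(x,\zeta)=0$ and $\zeta_s-\Delta\zeta=v$ on $(0,1)\times N$. By interior regularity for the heat equation, $\zeta_s$ and $D^2\zeta$ are locally square integrable. Almost everywhere on $\{\zeta=\zeta_k\}$ we have $\zeta_s=0$ and $\nabla\zeta=\nabla\zeta_k$. These sets cover the cylinder up to a null set. Thus, on $N$, the function $\zeta$ is independent of $s$ and belongs to $H^2_{\rm loc}(N)$.

For each $k$, the function $|\zeta-\zeta_k|+|\nabla\zeta-\nabla\zeta_k|$ lies in $H^1_{\rm loc}(N)$. By the assumption on the profiles, it locally omits an interval of values $(0,\gamma)$. Since $N$ is connected, it vanishes either almost everywhere or almost nowhere. Consequently $\zeta=\zeta_k$ and $v=-\Delta\zeta_k$ on $N$ for one index $k$.

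For this index, weak convergence of $v^j$, strong convergence of $\zeta^j$ and (16) give

$$\int_0^1\Big(\frac12\|v^j\|_N^2+\int_Nb\,p(\zeta^j)\,\mathrm dx\Big)\mathrm ds=\frac12\int_0^1\|v^j+\Delta\zeta_k\|_N^2\,\mathrm ds+o(1).$$

Since $\Lambda\ge0$ and $\eta E\ge\eta$, inequality (17) holds for large $j$. This is a contradiction. □

## 6. Application to the conductivity $cy^2+d$

In this section, we let $\kappa(y)=cy^2+d$ with $c,d>0$. In the Kirchhoff variable, $\rho$ plays the role of a heat capacity, and $\rho(w)\to0$ as $w\to\infty$. Hot regions can therefore change their profile quickly and at almost no cost.

We will apply Lemma 5.1 to a thin hot grid. Each profile on the grid fixes the temperature and the heat flux for all cold cells that the grid encloses. This determines both the current state and its time derivative.

First we show that the equation is almost linear in hot regions.

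**Lemma 6.1.** *There is $C>0$ such that for all $A>0$ and $z\in\mathbb R$*

$$|\phi_A(z)-\rho(A)z|\le C\rho(A)\,\phi(A)^{-3}z^2.$$

*Proof.* Let $Y=\phi(A)$ and $e=\phi_A(z)$. Then $z=\beta(Y+e)-\beta(Y)=\kappa(Y)e+c(Y+e/3)e^2$. In particular,

$$|z|\ge c|e|(Y^2+Ye+e^2/3)\ge c|e|(Y^2+e^2)/16.$$

Since $\rho(A)=1/\kappa(Y)$, we obtain

$$|e-\rho(A)z|=\rho(A)\,c\,|Y+e/3|\,e^2\le C\rho(A)(Y^2+e^2)^{-3/2}z^2.\qquad\square$$

**Theorem 6.2.** *Let Assumption 2.1 hold with $\kappa(y)=cy^2+d$, where $c,d>0$. Let $y^\star\in C(\mathbb R;L_2(\Omega))$ be periodic, and let $\varepsilon,S>0$. Then there are a measurable set $\Omega_\varepsilon\subset\Omega$ with $|\Omega\setminus\Omega_\varepsilon|\le\varepsilon$ and a nonempty open set $\mathcal O\subset L_2(\Omega)$ with the following property. For all $y_d\in\mathcal O$ and all $y_0$ with $\beta(y_0)\in\mathcal D$, every asymptotically optimal family satisfies*

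$$\limsup_{T\to\infty}\frac1T\int_0^{T-S}\min_{\theta\in\mathbb R}\int_0^S\|y_T(t+s)-y^\star(\theta+s)\|_{L_2(\Omega_\varepsilon)}\,\mathrm ds\,\mathrm dt\le\varepsilon. \tag{18}$$

*Proof.* Let $\tau$ be a period of $y^\star$ and $\nu=2\pi/\tau$.

*Step 1: Reduction to a smooth history with a clock.* We may change $y^\star$ by at most $\varepsilon/(2S)$ in $C(\mathbb R;L_2(\Omega))$ if we prove (18) with $\varepsilon/2$. We first make $y^\star$ smooth, with spatial support in a compact subset of $\Omega$, and zero on a small ball. We then add $\gamma(\psi_1\cos\nu t+\psi_2\sin\nu t)$, where $\gamma>0$ is small and $\psi_1,\psi_2$ are orthonormal test functions in this ball. With $\psi=(\psi_1+i\psi_2)/\gamma$ we have

$$\int_\Omega y^\star(t)\psi\,\mathrm dx=e^{i\nu t}. \tag{19}$$

Let $w^\star=\beta(y^\star)$. Choose a connected open set $\Omega'$ with $\overline{\Omega'}\subset\Omega$ and $|\Omega\setminus\Omega'|\le\varepsilon/3$ that is the interior of a finite union of closed dyadic cubes and contains the spatial supports of $y^\star$ and $\psi$. Fix $\sigma\in(0,1/4)$ such that $m=(1-4\sigma)^n$ satisfies $(1-m)|\Omega|\le\varepsilon/3$.

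In the following, $h$ is a small negative power of two. The constants $C$, and those in $O(h)$, depend only on the data fixed so far. In particular, they do not depend on $h$ or on any parameter chosen after $h$.

*Step 2: The grid and the cells.* We define the periodic sets

$$N_1=\{x:\operatorname{dist}(x_i,\mathbb Z)<\sigma\text{ for some }i\},\qquad P_1=\{x:\operatorname{dist}(x_i,\mathbb Z)\ge2\sigma\text{ for all }i\}.$$

The grid is $N=hN_1\cap\Omega'$, and the union of the cells is $P=hP_1\cap\Omega'$. The set $N$ is open, and it is connected because $n\ge2$ and $\Omega'$ is connected. The set $P$ is compact and disjoint from $\overline N$, and $|P|=m|\Omega'|$. Poincaré's inequality on the cubes of side length $h$ gives

$$\|f\|_{\Omega'}\le C\|f\|_N+Ch\|\nabla f\|\qquad\forall f\in H^1_0(\Omega). \tag{20}$$

Fix a smooth $\mathbb Z^n$-periodic function $\varpi$ with mean one and support in $N_1$. Let $\chi_1,\chi_2$ be periodic solutions of

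$$\Delta\chi_1=1_{P_1}-m\varpi,\qquad\Delta\chi_2=\varpi-1.$$

They exist because the right-hand sides have mean zero. They are $C^1$, and smooth outside $P_1$. We set

$$Z=w^\star+h^2\chi_1(x/h)\,y_t^\star+h^2\chi_2(x/h)\,\Delta w^\star,\qquad g=\varpi(x/h)\,(my^\star_t-\Delta w^\star).$$

Then $|g|\le C$, and $g$ vanishes outside $N$. The product rule gives $\Delta Z=1_Py_t^\star-g+O(h)$, and $\partial_t\phi(Z)=y_t^\star+O(h^2)$. Hence, uniformly in $(t,x)$,

$$1_P\,\partial_t\phi(Z)-\Delta Z=g+O(h). \tag{21}$$

*Step 3: The profiles.* For an integer $K\ge1/h$ let $t_k=k\tau/K$ and

$$\zeta_k=Z(t_k)+\gamma_k,\qquad k=1,\dots,K,$$

with constants $|\gamma_k|\le1/K$. By Sard's theorem we can choose them such that $\gamma_l-\gamma_k$ is a regular value of $Z(t_k)-Z(t_l)$ on $N$ for all $k\ne l$. Then the profiles satisfy the assumption of Lemma 5.1. Moreover,

$$\zeta_k=w^\star(t_k)+O(h),\qquad-\Delta\zeta_k=g(t_k)+O(h)\qquad\text{on }N. \tag{22}$$

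For a switching time $t_{\rm sw}\in(0,\tau/K)$, let $\widetilde Z$ be the continuous $\tau$-periodic function that equals $\zeta_k$ on $[t_k,t_{k+1}-t_{\rm sw}]$ and is affine in time in between. Choose $\xi\in C_c^\infty(\Omega\setminus P)$ with $\xi=1$ on $\overline N$, and set

$$\zeta^p=Z+\xi(\widetilde Z-Z).$$

This is a periodic Lipschitz function with values in $\mathcal D$. Since $Z$ is smooth near the support of $\xi$, we can fix $K$ so large that, for every choice of $t_{\rm sw}$,

$$|\zeta^p-Z|+|\Delta(\zeta^p-Z)|\le h. \tag{23}$$

*Step 4: The desired state.* Let $W$ and $\delta_0$ be given by Lemma 5.1 with $\eta=h^2$. With $M=\sup\phi(Z)^2$ and $A>0$ we define

$$V(x,z)=1_N(x)W(x,z)-\frac{1_P(x)}{2\alpha}\min\{\phi(z)^2,M\},\qquad a=A\,1_{\Omega\setminus P}.$$

The potential $V$ is realizable. Indeed, $\mathcal V=\mathcal C$ by Lemma 3.3, and $W$ can be approximated uniformly by freezing $x$ on the sets of a fine partition. Since $\phi_a=\phi$ on $P$, we have

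$$\mathcal L(\zeta,v)\ge\frac12\|v\|^2+\int_NW(x,\zeta)\,\mathrm dx. \tag{24}$$

As $A\to\infty$, we have $\rho(a+\zeta^p)\zeta^p_t\to1_P\,\partial_t\phi(Z)$ and $\phi_a(\zeta^p)\to1_P\,\phi(Z)$ uniformly. Therefore

$$\lim_{A\to\infty}\mathcal A(\zeta^p)=\Big\langle\frac12\|1_P\,\partial_t\phi(Z)-\Delta\zeta^p\|^2_{\Omega\setminus N}\Big\rangle_\tau+\Big\langle\frac12\|\Delta\widetilde Z\|_N^2+\int_NW(x,\widetilde Z)\,\mathrm dx\Big\rangle_\tau.$$

The first term is at most $Ch^2$ by (21) and (23). By (16), the second integrand vanishes outside the switching intervals. On these intervals it is bounded independently of $t_{\rm sw}$. We fix $t_{\rm sw}$ such that the second term is at most $h^2$.

Using Lemma 6.1, we then fix $A$ so large that, with $\rho_A=\rho(A)$,

$$\mathcal A(\zeta^p)\le Ch^2,\qquad|\phi_A(w^\star)|\le h,\qquad\|\phi_A(\zeta)-\rho_A\zeta\|_{L_1(N)}\le\tfrac12\rho_A\delta_0\|\nabla\zeta\|^2\quad\forall\zeta\in H^1_0(\Omega).$$

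Finally, we apply Proposition 3.4, which provides $(\bar y,\bar u)$ and $\mathcal O$. We take $\delta\le h^2$ so small that Corollary 3.5 holds with $\eta=h^2$ and that (9) implies

$$\|\phi_{\bar w}(\zeta)-\rho_A\zeta\|_{L_1(N)}\le\rho_A\delta_0(1+\|\nabla\zeta\|^2)\qquad\forall\zeta\in H^1_0(\Omega). \tag{25}$$

*Step 5: Optimal states stay near the prescribed orbit.* Let $y_d\in\mathcal O$, and let $(y,u)=(y_T,u_T)$ be asymptotically optimal. We average (10) and use (5) and Corollary 3.5. This yields, as $T\to\infty$,

$$\langle\mathcal L(\zeta,v)\rangle_T\le Ch^2\big(1+\langle\|\nabla\zeta\|^2\rangle_T\big)+o(1). \tag{26}$$

Divide $(0,T)$ into intervals of length $\rho_A$ and one shorter remainder. On a full interval we substitute $t=t'+\rho_As$, where $t'$ is its left endpoint, and write $\phi_{\bar w}(\zeta)=\rho_A(\zeta+e)$. Then (3) becomes $\partial_s(\zeta+e)-\Delta\zeta=v$. By (25), Lemma 5.1 applies and provides an index $k$ for this interval.

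On the remainder we take $k=1$. By Young's inequality, the analogue of (17) holds there up to an additive constant that does not depend on $T$. In this way we obtain a piecewise constant index $k(t)$, and we set $\theta(t)=t_{k(t)}$.

Summing (17) over the intervals and using (24) and (26), we find

$$\big\langle\|v\|^2_{\Omega\setminus N}+\|v+\Delta\zeta_k\|_N^2+\|\zeta-\zeta_k\|_N\big\rangle_T\le Ch^2\big(1+\langle\|\nabla\zeta\|^2\rangle_T\big)+o(1). \tag{27}$$

By (22) we have $\|\Delta\zeta_k\|_N\le C$. Hence (4) and (27) give

$$\langle\|\nabla\zeta\|^2\rangle_T\le C+Ch^2\langle\|\nabla\zeta\|^2\rangle_T+o(1).$$

For small $h$ and large $T$ we conclude that $\langle\|\nabla\zeta\|^2\rangle_T\le C$. Now (20), (22) and (27) yield

$$\big\langle\|v-g(\theta)\|+\|\zeta-w^\star(\theta)\|_{\Omega'}\big\rangle_T\le Ch. \tag{28}$$

By the choice of $A$, we have $|\phi_a(w^\star)-1_Py^\star|\le h$. Together with (9) and the Lipschitz continuity of $\phi$, this shows

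$$\big\langle\|y-\bar y-1_P\,y^\star(\theta)\|_{\Omega'}\big\rangle_T\le Ch. \tag{29}$$

*Step 6: The orbit is traversed at the prescribed speed.* Let $z(t)=m^{-1}\int_\Omega(y(t)-\bar y)\psi\,\mathrm dx$. By (3),

$$m\dot z=\int_\Omega(\zeta\Delta\psi+v\psi)\,\mathrm dx.$$

In integrals against fixed smooth functions with compact support, the oscillating factors $1_{P_1}(x/h)$ and $\varpi(x/h)$ may be replaced by their means, with an error $O(h)$. Thus (19) gives, uniformly in $\theta$,

$$\int_\Omega1_P\,y^\star(\theta)\psi\,\mathrm dx=me^{i\nu\theta}+O(h),\qquad\int_\Omega\big(w^\star(\theta)\Delta\psi+g(\theta)\psi\big)\mathrm dx=i\nu me^{i\nu\theta}+O(h).$$

By (28) and (29), the functions $r_1=|z-e^{i\nu\theta}|$ and $r_2=|\dot z-i\nu z|$ therefore satisfy $\langle r_1+r_2\rangle_T\le Ch$. Variation of constants yields

$$\big|e^{i\nu\theta(t+s)}-e^{i\nu(\theta(t)+s)}\big|\le r_1(t)+r_1(t+s)+\int_t^{t+s}r_2\,\mathrm dt'. \tag{30}$$

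Let $\Omega_\varepsilon=\{x\in P:|\bar w(x)|\le\delta\}$. Then $|\Omega\setminus\Omega_\varepsilon|\le2\varepsilon/3+h^2$, and $|\bar y|\le h^2/d$ on $\Omega_\varepsilon$. Since $y^\star$ is smooth and $\tau$-periodic,

$$\|y^\star(\theta)-y^\star(\theta')\|\le C|e^{i\nu\theta}-e^{i\nu\theta'}|.$$

We use the phase $\theta(t)$ in the minimum in (18). By (29) and (30), the left-hand side of (18) is then at most $C(S+S^2)h$. A sufficiently small $h$ completes the proof. □

**Remark 6.3.** The rectangle and the conductivities used in [17] satisfy the assumptions of Theorems 4.3 and 6.2. The restriction $n\ge2$ is essential to our proofs, starting with the Runge approximation in Lemma 3.2. The flat or spherical piece of boundary is used only in that lemma. We have not settled the one-dimensional case or the case of arbitrary Lipschitz domains.
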